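# A sharp threshold for the locking of the second Barzilai-Borwein rule in proximal gradient schemes for ℓ₁-regularized quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the unmodified second Barzilai-Borwein steplength (BB2) in a nonmonotone proximal gradient method for convex quadratic ℓ₁-regularized problems with a unique, strictly complementary solution. Once the support is identified, the reciprocal steplength is a Rayleigh quotient of the reduced Hessian plus a term coming from the zero variables, which the BB2-ℓ₁ rule of Crisci, Rebegoldi, Toraldo and Viola discards. We show that this term can lock the method into a constant steplength. When the term is a constant $e>0$ and the reduced spectrum has half-width $h>0$, the steplengths converge on every infinite run if and only if $e\ge h/\sqrt2$. In that range, provided that the extreme eigencomponents do not vanish, we give the limit and the exact convergence factor. For an $m\times n$ Gaussian design, a planted solution with $r$ nonzeros, and a random start near it on its support, the same transition occurs in the proportional limit at $(n-r)^2=2rm$. For underdetermined Gaussian least squares problems with a sufficiently sparse solution, locking holds with high probability for all data and all starting points.

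## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)\equiv \tfrac12x^TAx-b^Tx+\lambda\|x\|_1, \tag{1}$$

where $A$ is symmetric positive semidefinite and $\lambda>0$. Its best known instance is ℓ₁-regularized least squares. Writing $g^{(k)}=Ax^{(k)}-b$, a proximal gradient method with line search takes the form

$$y^{(k)}=\operatorname{prox}_{\alpha_k\lambda\|\cdot\|_1}\big(x^{(k)}-\alpha_kg^{(k)}\big),\qquad x^{(k+1)}=x^{(k)}+\nu_k\big(y^{(k)}-x^{(k)}\big). \tag{2}$$

Its speed depends heavily on the steplength $\alpha_k$. A common choice is the second Barzilai-Borwein rule [3],

$$\alpha^{\rm BB2}_{k+1}=\frac{s^TAs}{\|As\|^2},\qquad s=x^{(k+1)}-x^{(k)}. \tag{3}$$

For unconstrained quadratics, the efficiency of (3) is attributed to the irregular way in which $1/\alpha_k$ moves through the spectrum of $A$. Yang and Yuan [13] recently proved that the worst asymptotic convergence factor in that setting is exactly $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number. Li, Jiang and Hong [9] found open sets of problems on which the first Barzilai-Borwein rule converges only linearly.

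When some variables vanish at the solution, the denominator of (3) contains gradient components that no longer affect the iterates. Crisci, Ruggiero and Zanni [5] removed them for box constraints. Crisci, Rebegoldi, Toraldo and Viola [4] did the same for problem (1), obtaining the BB2-ℓ₁ rule. They proved that its reciprocal lies between the extreme eigenvalues of the reduced Hessian, and observed experimentally that (3) performs worse. To our knowledge, the effect of the discarded term on the dynamics has not been determined. The local theory of proximal gradient methods [10] takes the steplengths as given, and the results of [9, 13] concern the case in which the term is absent.

In this paper we ask what the unmodified rule does in the long run. We assume that the solution is unique and strictly complementary. Let $H$ be the Hessian restricted to its support, with extreme eigenvalues $\gamma_1<\gamma_r$, and let $h=(\gamma_r-\gamma_1)/2$. The discarded term is a Rayleigh quotient of a *coupling matrix* $E\succeq0$. For isotropic coupling, $E=eI$ with $e>0$, we prove the following classification in every dimension and with the line search included (Theorem 4.1). The first two rows hold on every run whose extreme eigencomponents do not vanish. The third holds for almost every start near the solution on its support.

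| coupling | steplength $\alpha_k$ | convergence factor |
|---|---|---|
| $e\ge h$ | tends to $1/(\gamma_1+e)$ | $e/(\gamma_1+e)$ |
| $h/\sqrt2\le e\le h$ | tends to $2/(\gamma_1+\gamma_r)$ | $(\gamma_r-\gamma_1)/(\gamma_r+\gamma_1)$ |
| $e<h/\sqrt2$ | does not converge | at least $e/(\gamma_1+e)$ |

In the second regime, the *typical* factor of BB2 equals the *worst* factor of BB2-ℓ₁ with unit steps. In the first regime, for $e>h$, it is strictly worse.

The classification is stable under small deviations from isotropy. This gives a sharp phase transition for Gaussian problems with planted support and a random local start (Theorem 5.1). For underdetermined Gaussian least squares problems with sufficiently sparse solutions, we obtain locking for data-dependent supports and arbitrary starts (Theorem 5.2).

We use the normalized spectral measures introduced by Akaike [1]; see also [13]. A different rule whose steplengths tend to $2/(\gamma_1+\gamma_r)$ was designed by Dai and Yang [6]. In our case the delay in (3) makes this limit conditionally stable. The main difficulty is to prove that it attracts globally all the way to the boundary of local stability.

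Section 2 describes the method after support identification. Section 3 analyzes the resulting spectral dynamics. Section 4 contains the deterministic results and Section 5 treats Gaussian problems. Section 6 concludes, and two proofs are postponed to the Appendix.

## 2. Preliminaries

We write $R_C(w)=w^TCw/w^Tw$, $t^+=\max\{t,0\}$ and $\theta_k=1/\alpha_k$. The following assumption is in force throughout.

**Assumption 2.1.** *Problem (1) has a unique solution $x^*\neq0$, and $|(Ax^*-b)_i|<\lambda$ whenever $x_i^*=0$.*

Let $S$ be the support of $x^*$, $r=|S|$, and $Z$ the complement of $S$. Uniqueness implies that $H=A_{SS}$ is positive definite. We denote its eigenvalues by $\gamma_1\le\dots\le\gamma_r$ and set

$$\bar\gamma=\frac{\gamma_1+\gamma_r}2,\qquad h=\frac{\gamma_r-\gamma_1}2,\qquad B=A_{ZS},\qquad E=H^{-1/2}B^TBH^{-1/2}.$$

We study Algorithm 1 of [4], equipped with the max-type reference value and rule (3).

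**Algorithm 1.** Choose $x^{(0)}\in\mathbb R^n$, $\alpha_0>0$, $\beta\in(0,1)$, $\sigma\in(0,1/4]$, $\chi\in[0,1]$ and an integer $M\geq1$. For $k=0,1,\dots$

STEP 1. Compute $y^{(k)}$ by (2) and set $d^{(k)}=y^{(k)}-x^{(k)}$. Stop if $d^{(k)}=0$.

STEP 2. Set $\Delta_k={g^{(k)}}^Td^{(k)}+\frac{\chi}{2\alpha_k}\|d^{(k)}\|^2+\lambda\|y^{(k)}\|_1-\lambda\|x^{(k)}\|_1$. Let $\nu_k$ be the largest $\nu\in\{1,\beta,\beta^2,\dots\}$ such that
$$f(x^{(k)}+\nu d^{(k)})\le\max_{0\le j\le\min\{k,M-1\}}f(x^{(k-j)})+\sigma\nu\Delta_k.$$

STEP 3. Set $x^{(k+1)}=x^{(k)}+\nu_kd^{(k)}$ and compute $\alpha_{k+1}$ by (3). If $Ad^{(k)}=0$, set $\alpha_{k+1}=\alpha_k$.

The values (3) lie between the reciprocals of the extreme nonzero eigenvalues of $A$, so no safeguard is needed. By [4, Corollary 4.1], if the steplengths stay in a compact subset of $(0,\infty)$ and the initial level set is bounded, every limit point is stationary. Hence $x^{(k)}\to x^*$ on every infinite run. Its *convergence factor* is $\varrho=\limsup_k\|x^{(k)}-x^*\|^{1/k}$.

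**Lemma 2.1.** *A trial value $\nu$ is accepted whenever $\nu\alpha_kR_A(d^{(k)})\le3/2$. In particular, $\nu_k<1$ implies $\theta_{k+1}>\frac32\theta_k$.*

*Proof.* Let $d=d^{(k)}$, and let $\Delta^0\le\Delta_k$ be the value of $\Delta_k$ for $\chi=0$. The optimality condition for $y^{(k)}$ gives $\Delta^0\le-\|d\|^2/\alpha_k$. By convexity of the norm,
$$f(x^{(k)}+\nu d)-f(x^{(k)})\le\nu\Delta^0+\tfrac12\nu^2d^TAd\le\tfrac14\nu\Delta^0\le\sigma\nu\Delta_k.$$
The second claim follows because $\theta_{k+1}\ge R_A(d)$ by the Cauchy-Schwarz inequality. □

**Lemma 2.2.** *On an infinite run, for all large $k$, we have $x_Z^{(k)}=0$, and the vectors $w^{(k)}=H^{3/2}(x^{(k)}-x^*)_S$ satisfy*

$$w^{(k+1)}=(I-\nu_k\alpha_kH)w^{(k)},\qquad\theta_{k+1}=R_H(w^{(k)})+R_E(w^{(k)}). \tag{4}$$

*Moreover, $R_A(d^{(k)})\le R_H(w^{(k)})$ and $\theta_k/\nu_k\le\max\{\theta_k,\gamma_r/\beta\}$.*

*Proof.* By Assumption 2.1, $y^{(k)}$ has the sign pattern of $x^*$ for large $k$. Since $\{\theta_k\}$ is bounded above and away from zero, Lemma 2.1 shows that $\nu_k=1$ infinitely often. Hence $x^{(k)}$ eventually has this sign pattern too. From then on $d_Z^{(k)}=0$ and $d_S^{(k)}=-\alpha_kH^{-1/2}w^{(k)}$, which gives (4) and the first inequality. For the second, apply Lemma 2.1 to the rejected value $\nu_k/\beta$ when $\nu_k<1$. □

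In the same regime, BB2-ℓ₁ gives $\theta_{k+1}=R_H(w^{(k)})$. Thus $R_E$ is exactly the term discarded in [4].

**Definition 2.1.** *An infinite run is* regular *if, for all large $k$, $w^{(k)}$ has nonzero projections on the eigenspaces of $\gamma_1$ and $\gamma_r$. A run is* local *if $x^{(k)}$ and $y^{(k)}$ have the sign pattern of $x^*$ for all $k\ge0$.*

Since $f(x^{(k)})\le f(x^{(0)})$, for given $\alpha_0$ every start that is supported on $S$ and close enough to $x^*$ produces a local run. By homogeneity, its steplengths depend only on $\theta_0$ and on the direction of $w^{(0)}$. "Almost every local run" refers to Lebesgue measure on $(w^{(0)},\theta_0)$.

**Lemma 2.3.** *Suppose that $R_{H+E}(u)\ne R_{H+E}(u')$ for two eigenvectors $u,u'$ of $H$ with distinct eigenvalues $\gamma,\gamma'$. Given a null set $\mathcal N\subset\mathbb R^{r+1}$, almost every local run satisfies $(w^{(k)},\theta_k)\notin\mathcal N$ for all $k$. In particular, almost every local run is regular.*

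*Proof.* Each step applies one of the countably many rational maps
$$F_\nu(w,\theta)=\big((I-\nu H/\theta)w,\ R_{H+E}(w)\big).$$
Each is the birational map $(w,\theta)\mapsto(w',\theta)$, $w'=(I-\nu H/\theta)w$, followed by
$$(w',\theta)\mapsto\big(w',\ R_{H+E}((\theta I-\nu H)^{-1}w')\big).$$
For $w'=u+u'$, the last component has different limits as $\theta\to\nu\gamma$ and as $\theta\to\nu\gamma'$. Hence the Jacobian determinant of $F_\nu$ is not identically zero, and $F_\nu$ is a local diffeomorphism outside a null set. Preimages of null sets are therefore null. □

## 3. Spectral dynamics of the BB2 rule

Assume $h>0$, and count the iterations from an index after which (4) holds. Let $p_k$ be the spectral measure of the unit vector $w^{(k)}/\|w^{(k)}\|$ with respect to $(H-\bar\gamma I)/h$. It is a probability measure on $[-1,1]$, and we denote its mean by $\mu_k$. With $t_k=(\theta_k/\nu_k-\bar\gamma)/h$, equation (4) becomes

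$$p_{k+1}(d\zeta)\propto(t_k-\zeta)^2p_k(d\zeta),\qquad\frac{\theta_{k+1}-\bar\gamma}h=\mu_k+\frac{R_E(w^{(k)})}h. \tag{5}$$

For $0<c<1$ we shall use

$$\psi(v)=c+\tanh(v-\operatorname{artanh}c),\qquad v_k=\frac12\log\frac{p_k(\{1\})}{p_k(\{-1\})}+\operatorname{artanh}c. \tag{6}$$

On a regular run, $v_{k+1}=v_k-2\operatorname{artanh}t_k$ whenever $|t_k|<1$. If $p_k((-1,1))\to0$, then $\mu_k+c-\psi(v_k)\to0$.

### 3.1. The stable case

In this subsection $c\ge1/\sqrt2$ and $0<\delta\le10^{-3}$.

**Definition 3.1.** *A $(c,\delta)$-orbit with bound $T\ge1$ is a finite or infinite sequence of finitely supported probability measures $p_k$ on $[-1,1]$ that satisfies the first relation in (5) and, for $k\ge1$,*

$$\mu_{k-1}+c-\delta\le t_k\le T,\qquad t_k\le\mu_{k-1}+c+\delta\quad\text{whenever }\mu_k\le0. \tag{7}$$

**Remark 3.1.** If a run satisfies $|R_E(w^{(k-1)})/h-c|\le\delta$, then (7) holds at index $k$, with $T$ provided by Lemma 2.2. The lower bound follows from $\nu_k\le1$. If $\mu_k\le0$, then $R_A(d^{(k)})\le\gamma_1+h$ and $\theta_k\ge\gamma_1+\frac23h$. Hence $\nu_k=1$ by Lemma 2.1, and the upper bound follows from (5).

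The next lemma pushes the mass to the two ends of the spectrum, with estimates that do not depend on the dimension. Let $L=[-1,2/5]$ and $U=(2/5,1]$.

**Lemma 3.1.** *Let $0<\epsilon\le10^{-3}$. There is $k_0$, depending only on $T$, $\epsilon$ and a positive lower bound for $p_1([-1,-1+\epsilon/4])$, such that a $(c,\delta)$-orbit satisfies the following for $k\ge k_0$:*

*(i) $\int_L(\zeta+1)\,dp_k\le\epsilon\,p_k(L)$;*

*(ii) $\mu_k<0$ and $\mu_k+1\le4(1-c+\delta)^++5\epsilon$;*

*(iii) if $c\le1$, then $-0.3\le t_k\le0.6$ and*
$$p_k\big((2/5,1-\epsilon]\big)\le\frac{(1-\epsilon/4)^{k-k_0}}{p_{k_0}([1-\epsilon/2,1])}.$$

*Proof.* We call a quantity controlled if it is bounded in terms of the stated data. By (7), $t_k>-0.294$ for $k\ge1$.

Put $\eta=\epsilon/4$. For $\zeta\in[-1+2\eta,2/5]$ and $\zeta'\in[-1,-1+\eta]$ we have
$$|t_k-\zeta|\le t_k+1-2\eta,\qquad t_k-\zeta'\ge t_k+1-\eta.$$
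Thus the ratio of the masses of these two intervals is multiplied at each step by at most $(1-\eta/(T+1))^2$. It is at most $\eta$ from a controlled index $k'$ on, which gives (i).

Next, set
$$u=(1-c+\delta)^++\epsilon\le0.295,\qquad Y_k=\frac1{u\,p_k(L)}\int_U(\zeta+1-u)\,dp_k.$$
By (i), for $k\ge k'$,

$$0\le\mu_k+1-u-u\,p_k(L)(Y_k-1)\le\epsilon. \tag{8}$$

Let $k>k'$ and $s=t_k-\epsilon$. Since $c-\delta\ge1-u+\epsilon$, relations (7) and (8) give $s\ge-u(1-Y_{k-1})^+$. By (i) and Jensen's inequality, the $p_k$-average of $(t_k-\zeta)^2$ over $L$ is at least $(1+s)^2$. On $U$ we have $|t_k-\zeta|\le1-\epsilon+|s|$. With $q=(1-\epsilon/(T+1))^2<1$, it follows that

$$Y_{k+1}\le q\Big(\frac{1+|s|}{1+s}\Big)^2Y_k\le q\,Y_k\exp\Big(\tfrac54(1-Y_{k-1})^+\Big). \tag{9}$$

The last step uses the convexity of $\operatorname{artanh}$ on $[0,1)$ and $4\operatorname{artanh}(0.295)<5/4$.

The mass of $[-1,-1+\eta]$ is multiplied at each step by at least $(0.7/(T+1))^2$, so $Y_{k'+1}$ is controlled. By (9), $Y_j<1$ for some controlled $j>k'$. For $k\ge j+2$, let $i$ be the last index in $[j,k-2]$ with $Y_i<1$. Then (9) gives
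$$Y_k\le Y_{i+2}\le\exp(5/4)\,Y_i\exp\big(\tfrac54(1-Y_i)\big)\le\tfrac45\exp(3/2)<3.6.$$
Since $uY_kp_k(L)\le2(1-p_k(L))$, we obtain from (8)

$$\mu_k+1-u\le\epsilon+\frac{5.2u}{2+3.6u}\le\epsilon+\min\{2.6u,\,0.502\}. \tag{10}$$

This proves (ii).

If $c\le1$, then (7) and (10) give $t_{k+1}\le0.502+2\epsilon+2\delta<0.6$. Take $k_0\ge j+3$. For $k\ge k_0$, $\zeta\in(2/5,1-\epsilon]$ and $\zeta'\in[1-\epsilon/2,1]$, we have
$$|t_k-\zeta|\le1-\epsilon-t_k\le(1-\epsilon/4)(\zeta'-t_k).$$
Comparing the masses of these two intervals proves (iii). □

When only the endpoints carry mass and $\delta=0$, the orbit reduces to

$$v_{k+1}=v_k-\phi(v_{k-1}),\qquad\phi=2\operatorname{artanh}\psi. \tag{11}$$

The function $\phi$ is defined on $(-\infty,\omega)$, where $\psi(\omega)=1$. The linearization at zero has characteristic polynomial $z^2-z+2(1-c^2)$, which explains the threshold $1/\sqrt2$. For $c=0$, (11) is the classical two-dimensional Barzilai-Borwein recurrence [3, 13].

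**Lemma 3.2.** *Let $1/\sqrt2\le c<1$. Every solution $(v_k)_{k\in\mathbb Z}$ of (11) that lies in a compact subset of $(-\infty,\omega)$ is identically zero.*

*Proof.* See the Appendix. □

Equation (11) has the same form as the delayed Ricker equation, for which Bartha, Garab and Krisztin [2] proved global stability up to the critical parameter with computer assistance. Their theorem does not cover our $\phi$. Our proof uses tools that are standard for such equations (see the references in [2]): two-sided solutions, semicycles and comparison with Möbius functions.

**Proposition 3.1.** *For $c\ge1/\sqrt2$ and $\epsilon>0$ there is $\delta>0$, depending only on $c$ and $\epsilon$, with the following property. Every infinite $(c,\delta)$-orbit with $p_k(\{-1\})\,p_k(\{1\})>0$ for all $k$ has $\mu_k<0$ for large $k$, and*
$$\limsup_k|t_k-(c-1)^+|\le\epsilon,\qquad\liminf_kp_k(\{-1\})\ge\tfrac12.$$

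*Proof.* We apply Lemma 3.1 with arbitrarily small tolerances, recalling that the support is finite. If $c>1$, take $\delta\le c-1$; then (ii) gives $\mu_k\to-1$. If $c\le1$, then (i) and (iii) give $p_k((-1,1))\to0$. In both cases $\mu_k<0$ eventually and $\liminf p_k(\{-1\})\ge1/2$.

For $c\ge1$, (ii) and (7) give $\limsup|t_k-(c-1)|\le5\delta$, which suffices.

Let $c<1$ and $3\delta\le|\psi(-1)|$. For large $k$,

$$v_{k+1}=v_k-2\operatorname{artanh}t_k,\qquad|t_k-\psi(v_{k-1})|\le2\delta,\qquad-0.3\le t_k\le0.6. \tag{12}$$

Hence $\psi(v_k)\le0.602$. Each step lowers $v_k$ by less than $2$, and $v_{k-1}\le-1$ implies $v_{k+1}\ge v_k+2\delta$. Therefore $v_k$ eventually stays in the fixed compact interval $[-5,\psi^{-1}(0.602)]\subset(-\infty,\omega)$.

Suppose that no $\delta$ works. Then there are orbits with $\delta_l\to0$ and indices $k_l$ such that $|t_{k_l}|>\epsilon$, while (12) and the inclusion above hold from index $k_l-l$ on. Shift $k_l$ to zero and extract a diagonal subsequence. The limit is a two-sided solution of (11) in that interval with $|\psi(v_{-1})|\ge\epsilon$, contradicting Lemma 3.2. □

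### 3.2. The unstable case

Below the threshold, approximate isotropy is needed only on the two extreme eigenspaces.

**Proposition 3.2.** *For $0<c<1/\sqrt2$ there is $\delta>0$, depending only on $c$, with the following property. If $|R_E(w)/h-c|\le\delta$ for all nonzero $w$ in the sum of the eigenspaces of $\gamma_1$ and $\gamma_r$, then almost every local run satisfies*
$$\limsup_k\theta_k-\liminf_k\theta_k\ge\min\{\delta h,\gamma_1/2\}.$$

*Proof.* See the Appendix. □

## 4. Locking of the steplength

We first consider isotropic coupling, $E=eI$, that is, $B^TB=eH$. This places no restriction on the reduced Hessian. Indeed, any $H\succ0$ and $e>0$ are realized by the positive definite matrix
$$A=\begin{pmatrix}H&\sqrt e\,H^{1/2}\\ \sqrt e\,H^{1/2}&2eI\end{pmatrix}.$$

**Theorem 4.1.** *Let Assumption 2.1 hold, with $h>0$ and $E=eI$, $e>0$.*

*(i) If $e\ge h/\sqrt2$, the steplengths of Algorithm 1 converge on every infinite run. On every regular run,*
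$$\lim_k\alpha_k=\frac1{\gamma_1+\max\{e,h\}},\qquad\varrho=\frac{\max\{e,h\}}{\gamma_1+\max\{e,h\}}.$$

*(ii) If $e<h/\sqrt2$, the steplengths fail to converge on almost every local run, and every regular run has $\varrho\ge e/(\gamma_1+e)$.*

*In both cases almost every local run is regular.*

*Proof.* The last assertion follows from Lemma 2.3. Put $c=e/h$.

(i) By Remark 3.1, a regular run is a $(c,\delta)$-orbit for every $\delta$. Proposition 3.1 gives $t_k\to(c-1)^+$ and $\mu_k<0$ eventually. Hence $\nu_k=1$ eventually, and
$$\theta_k\to\bar\gamma+h(c-1)^+=\gamma_1+\max\{e,h\}.$$
Since $\liminf p_k(\{-1\})\ge1/2$, the norm of $w^{(k)}$ is comparable to that of its $\gamma_1$-component. This component is multiplied by $1-\gamma_1/\theta_k$ at each step, which gives $\varrho$.

For an infinite run that is not regular, restrict $H$ to the eigenspaces whose components never vanish. If a single eigenvalue $\gamma$ remains, then $\theta_k=\gamma+e$ eventually. Otherwise the restriction can only increase $c$, and the argument above applies.

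(ii) Nonconvergence follows from Proposition 3.2. The bound on $\varrho$ holds because $\theta_k/\nu_k\ge\gamma_1+e$, so the $\gamma_1$-component is multiplied by at least $e/(\gamma_1+e)$ at each step. □

**Remark 4.1.** Consider a run of the BB2-ℓ₁ method that identifies the support and eventually accepts unit steps. Its tail is the unconstrained BB2 method with Hessian $H$. By [13, Corollary 1], that method has convergence factor at most $h/\bar\gamma$ for every starting point and every first step. By Theorem 4.1, every regular run of the unmodified rule has $\varrho=h/\bar\gamma$ if $h/\sqrt2\le e\le h$, and $\varrho>h/\bar\gamma$ if $e>h$.

When the coupling is strong in all directions, isotropy is unnecessary.

**Theorem 4.2.** *Let Assumption 2.1 hold, with $\lambda_{\min}(E)>h$. On an infinite run, let $\gamma$ be the smallest eigenvalue of $H$ whose component in $w^{(k)}$ is nonzero for all large $k$. Then $w^{(k)}/\|w^{(k)}\|$ converges to an eigenvector $u$ for $\gamma$, and*
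$$\lim_k\theta_k=\gamma+R_E(u),\qquad\varrho=\frac{R_E(u)}{\gamma+R_E(u)}=\sin^2\angle(\hat u,A\hat u),$$
*where $\hat u\in\mathbb R^n$ is $u$ extended by zeros.*

*Proof.* For large $k$, the numbers $\theta_k/\nu_k$ are bounded and satisfy
$$\theta_k/\nu_k\ge\gamma+\lambda_{\min}(E)>\gamma+h\ge(\gamma+\gamma')/2$$
for every eigenvalue $\gamma'$. By (4), the components with $\gamma'>\gamma$ decay geometrically relative to the $\gamma$-component, which is only rescaled by positive factors. Thus the direction of $w^{(k)}$ converges, and so does $\theta_k$. By Lemma 2.1, $\nu_k=1$ eventually, so $\varrho=1-\gamma/\lim\theta_k$. Finally, for $\|u\|=1$ we have $R_E(u)=\|Bu\|^2/\gamma$ and $\|A\hat u\|^2=\gamma^2+\|Bu\|^2$. □

## 5. Gaussian problems

Let $A=X^TX$, where $X\in\mathbb R^{m\times n}$ has independent $N(0,1/m)$ entries. For a fixed set $S$ of size $r\le m$,

$$E=G^TG,\qquad G=X_Z^TX_SH^{-1/2}. \tag{13}$$

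The columns of $X_SH^{-1/2}$ are orthonormal. Hence $G$ has independent $N(0,1/m)$ entries and is independent of $X_S$.

We use two classical facts.

- If $N\ge d$, the singular values of an $N\times d$ standard Gaussian matrix lie in $[\sqrt N-\sqrt d-t,\sqrt N+\sqrt d+t]$ with probability at least $1-2\exp(-t^2/2)$ [7, Theorem II.13].
- If $r/m\to\tau\in(0,1)$, the empirical spectral distribution of $H$ converges in probability to the Marčenko-Pastur law [11]. Its support is $[(1-\sqrt\tau)^2,(1+\sqrt\tau)^2]$, and its density is positive in the interior.

### 5.1. Problems with a planted solution

As in the synthetic tests of [4], we fix the solution first and then build the problem. Take deterministic vectors $x^*$ and $\xi$ with $\xi_S=\operatorname{sign}x_S^*$ and $\|\xi_Z\|_\infty<1$, and put $b=Ax^*+\lambda\xi$. Then
$$f(x)-f(x^*)=\tfrac12\|X(x-x^*)\|^2+\lambda(\|x\|_1-\xi^Tx),$$
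so Assumption 2.1 holds almost surely when $1\le r\le m$.

Consider a local run in which the direction of $(x^{(0)}-x^*)_S$ is uniform on the sphere, and $\alpha_0$ has a density supported in a fixed compact subset of $(0,\infty)$. The direction, $\alpha_0$ and $X$ are independent.

**Theorem 5.1.** *In this setting, let $m\to\infty$ with $r/m\to\tau\in(0,1)$ and $(n-r)/m\to e\in(0,\infty)$.*

*(i) If $e^2\ge2\tau$, put $\theta_\infty=(1-\sqrt\tau)^2+\max\{e,2\sqrt\tau\}$. Then, in probability,*
$$\limsup_{k\to\infty}|\theta_k-\theta_\infty|\to0,\qquad\varrho\to1-\frac{(1-\sqrt\tau)^2}{\theta_\infty}.$$

*(ii) If $e^2<2\tau$, there is $\epsilon_0>0$ such that $\limsup_k\theta_k-\liminf_k\theta_k\ge\epsilon_0$ with probability tending to one.*

*Proof.* We write w.h.p. for "with probability tending to one". The two facts above give $\gamma_1\to(1-\sqrt\tau)^2$ and $h\to2\sqrt\tau$ in probability. Put $c=e/(2\sqrt\tau)$, so that $c\ge1/\sqrt2$ exactly when $e^2\ge2\tau$.

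By (13), $\|G\|\le\sqrt e+1$ w.h.p. Moreover, if $W$ is a subspace independent of $G$ with $\dim W\le\eta m$ and $\eta<e$, then

$$\sup_{w\in W,\ \|w\|=1}\big|\,\|Gw\|-\sqrt e\,\big|\le\sqrt\eta+o(1)\quad\text{w.h.p.} \tag{14}$$

Apply (14) to the plane spanned by the two extreme eigenvectors of $H$. Then Proposition 3.2 gives (ii). Lemma 2.3 also shows that, for every value of $c$, the run is regular w.h.p.

To prove (i), fix $\epsilon'>0$ and take the corresponding $\delta$ from Proposition 3.1, with $\delta\le c-1$ if $c>1$. We show that w.h.p.

$$|R_E(w^{(k)})/h-c|\le\delta\quad\text{for all }k\ge0. \tag{15}$$

The matrix $E$ is not close to $eI$ in norm, so we have to locate the iterates. We do so in three steps.

*Step 1: vectors near the spectral edges.* For $\kappa>0$, let $W_\kappa$ be spanned by the eigenvectors of $H$ whose normalized eigenvalues lie outside $[-1+\kappa,1-\kappa]$. This subspace is independent of $G$. By the Marčenko-Pastur law, $\dim W_\kappa/m$ converges to a limit that vanishes as $\kappa\to0$. By (14) and the bound on $\|G\|$, we can fix $\kappa$ so that w.h.p. the inequality in (15) holds for every vector whose spectral measure gives mass at most $\kappa$ to $[-1+\kappa,1-\kappa]$.

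*Step 2: a deterministic confinement time.* By Lemma 2.2, there is a constant $T\ge1$ such that w.h.p. $|t_k|\le T$ for all $k$. By the law of large numbers, $p_0$ converges weakly in probability to a measure with positive density on $(-1,1)$.

Fix an integer $j$ and a subinterval of $[-1,1]$ of length $\eta$, and divide it into $3j+1$ equal pieces. One piece is at distance at least $\eta/(3j+1)$ from all of $t_0,\dots,t_{j-1}$. By (5), the $p_j$-mass of the subinterval is therefore bounded below by a positive constant w.h.p.

Apply Lemma 3.1 with $\epsilon=\min\{10^{-3},\kappa^2/5\}$. The lower bound just obtained, used first for $p_1([-1,-1+\epsilon/4])$, makes $k_0$ deterministic. We then use it for $p_{k_0}([1-\epsilon/2,1])$. Markov's inequality, together with item (ii) if $c>1$ and items (i) and (iii) if $c\le1$, now gives a deterministic $k_1$ with the following property. W.h.p., for every $k\ge k_1$ such that (7) holds up to index $k$,
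$$p_k([-1+\kappa,1-\kappa])\le\kappa.$$

*Step 3: induction.* For $k<k_1$, the vector $w^{(k)}$ lies in $\operatorname{span}\{H^jw^{(0)}:j<k_1\}$, whatever the steplengths are. This subspace has bounded dimension and is independent of $G$. By (14), the inequality in (15) holds w.h.p. for all $k<k_1$.

If it holds for all indices below some $k\ge k_1$, then (7) holds up to index $k$ by Remark 3.1. Steps 2 and 1 then give the inequality at index $k$. Only finitely many events of probability tending to one have been used, so (15) follows.

By Proposition 3.1 and Remark 3.1, w.h.p. $\nu_k=1$ eventually and $\limsup_k|t_k-(c-1)^+|\le\epsilon'$. Since $\bar\gamma+h(c-1)^+\to\theta_\infty$ in probability and $\epsilon'$ is arbitrary, the first limit in (i) follows. The second follows from $\liminf_k p_k(\{-1\})\ge1/2$, as in Theorem 4.1. □

For illustration, the sparse recovery test in [4, Section 5.2] has $n=4096$, $m=1024$ and $r\approx0.065\,n$. For a planted problem with these proportions, Theorem 5.1 gives the limiting factor $\varrho\approx0.94$. The bound for BB2-ℓ₁ in Remark 4.1 is about $0.81$.

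### 5.2. Underdetermined least squares problems

We now take $b=X^Ty$, so that the support depends on the data, and we allow any starting point.

**Theorem 5.2.** *For $0<\epsilon<1/3$ there is $\kappa>0$ such that, for all $m\le n$, the following holds with probability at least $1-4\exp(-\kappa n)$. For every $y$ and $\lambda$ for which Assumption 2.1 holds with $r\le\kappa n$, the steplengths converge on every infinite run of Algorithm 1, and*
$$\lim_k\alpha_k=\frac1{\gamma+e'},\qquad\varrho=\frac{e'}{\gamma+e'},\qquad\Big|e'-\frac nm\Big|\le\epsilon\,\frac nm.$$
*Here $e'$ may depend on the run, and $\gamma$ is an eigenvalue of $H$, equal to $\gamma_1$ on regular runs.*

*Proof.* Fix $S$ with $|S|\le\min\{\kappa n,m\}$, and suppose that $\kappa+\sqrt\kappa\le\epsilon/4$. Apply the singular value bound with $t=\epsilon\sqrt n/12$ to $\sqrt m\,G$ and $\sqrt m\,X_S$. With probability at least $1-4\exp(-\epsilon^2n/288)$,
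$$(1-\epsilon)\frac nm\,I\preceq E\preceq(1+\epsilon)\frac nm\,I,\qquad\gamma_r\le(1+\epsilon)\frac nm.$$
There are at most $\exp(\kappa n(1+\log(1/\kappa)))$ such sets. For small $\kappa$, these bounds therefore hold for all of them with the stated probability. Since $\epsilon<1/3$, they imply $\lambda_{\min}(E)>\gamma_r/2\ge h$, and Theorem 4.2 applies. □

## 6. Conclusions

The term that BB2-ℓ₁ removes from the second Barzilai-Borwein rule can suppress the oscillation of the steplength altogether. For isotropic coupling, this happens exactly when the term is at least $1/\sqrt2$ times the half-width of the reduced spectrum, and regular runs then have the rate of a constant steplength method. The same threshold governs random local runs on planted Gaussian problems.

Two questions remain open. Below the threshold we have only a lower bound on the convergence factor. For data-dependent supports and arbitrary starts, we have proved locking when the solution is sufficiently sparse, but we have not located the transition.

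## Appendix A. Proofs of Lemma 3.2 and Proposition 3.2

*Proof of Lemma 3.2.* The question whether local stability implies global stability for equations of this type goes back to Levin and May [12]. We first establish an inequality for $\phi$, and then use it to bound the depth of the negative semicycles.

*Step 1: properties of $\phi$.* We have $\phi(0)=0$ and $a:=\phi'(0)=2(1-c^2)\le1$. With $\mu=\psi-c$,
$$\phi'=\frac{2(1-\mu^2)}{1-\psi^2}>0,\qquad\frac{\phi''}{\phi'}=\frac{2c(1+\mu\psi)}{1-\psi^2}>0.$$
Hence $N(q):=-\phi(-q)$ is increasing and $1$-Lipschitz on $[0,\infty)$. We claim that

$$N(q)/a<\omega\quad\text{and}\quad\phi\big(N(q)/a\big)<q\qquad\text{for all }q>0. \tag{A.1}$$

Since $\psi(v)=(1-c^2)\sinh v/(\cosh v-c\sinh v)$, the function
$$Q(v):=(1-\psi(v)^2)(\cosh v-c\sinh v)^2=1-c\sinh2v+(3c^2-c^4)\sinh^2v$$
equals $a/\phi'(v)$ for $v<\omega$. Using $\sinh^2v\ge v^2$ and $2c-c^3\ge1$, we get
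$$Q(v)-(1-cv)^2\ge c\,\big[v^2-(\sinh2v-2v)\big].$$
The bracket is positive for $v<0$. It is also positive for $0<v\le2/3$, because $(\sinh2v-2v)/v^2$ is increasing there and is less than $0.98$ at $v=2/3$.

Thus $\omega>2/3$, and $\phi'(v)<a(1-cv)^{-2}$ for $0\ne v\le2/3$. Integration gives
$$\frac{N(q)}a<\frac q{1+cq}\quad(q>0),\qquad\phi(v)\le\frac v{1-cv}\quad(0\le v\le2/3).$$
Furthermore, since $\psi>c-1$ and $\operatorname{artanh}z\le z/(1-z^2)$ on $[0,1)$,
$$\frac{N(q)}a<\frac{\operatorname{artanh}(1-c)}{1-c^2}\le\frac1{(1+c)\,(1-(1-c)^2)}<\frac23.$$
These three inequalities prove (A.1). In particular, $\phi(N(q))<q$ for $q>0$.

Finally, let $\pi(v)=\phi(v)-v$. By convexity, if $v>0$ and $\pi(v)>0$, then $\pi$ is positive and increasing on $[v,\omega)$.

*Step 2: semicycles.* Let $(v_k)$ be a nonzero solution as in the statement. Suppose that it has one weak sign for all sufficiently negative $k$. Then it is monotone there, and its limit as $k\to-\infty$ is a zero of $\phi$, hence $0$. The direction of monotonicity then forces $v_k\equiv0$. Therefore both strict signs occur at arbitrarily negative indices.

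Let $\ell=-\inf_kv_k>0$. We show that every negative term is at least $-\phi(N(\ell))$. This gives $\ell\le\phi(N(\ell))<\ell$, a contradiction.

A negative term belongs to a maximal block of nonpositive terms, which is preceded by a finite maximal block of positive terms. Reindex so that the positive block is $v_1,\dots,v_j$, and write $v_0=-q\le0$. Then

$$v_1\le N(\ell)-q,\qquad v_2=v_1+N(q)\le N(\ell)-\big(q-N(q)\big). \tag{A.2}$$

Hence $j\ge2$, $v_2>v_3>\dots>v_{j+2}$, and all of $v_1,\dots,v_j$ are at most $N(\ell)$. After $v_{j+2}$, the nonpositive block is nondecreasing. Its depth is therefore
$$D=-v_{j+2}=\phi(v_{j-1})+\pi(v_j).$$
If $\pi(v_j)\le0$, then $D\le\phi(N(\ell))$, as required. Assume that $\pi(v_j)>0$, so that $\pi$ is positive and increasing on $[v_j,\omega)$. There are three cases.

*Case $j\ge4$.* Here $v_{j-2}>v_{j-1}>v_j$, so $\phi(v_{j-2})>v_{j-2}>v_{j-1}$. This gives $v_j<0$, which is impossible.

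*Case $j=2$.* Since $v_{-1}=v_0+\phi(v_{-2})\ge-q-N(\ell)$, we have
$$v_1\le-q+N(q+N(\ell))\le N(N(\ell)).$$
By (A.1), $\phi(v_1)\le N(\ell)$. Hence $D\le N(\ell)+\pi(N(\ell))=\phi(N(\ell))$.

*Case $j=3$.* Here $v_3=N(q)-\pi(v_1)$, and we first show that $v_3\le N(q)/a$. This is clear if $\pi(v_1)\ge0$. Otherwise $v_1<v_3$, and $\phi(v_1)\ge av_1$ gives $v_3\le N(q)+(1-a)v_3$, which is the same bound. By (A.1) and (A.2),
$$\pi(v_3)\le\pi\big(N(q)/a\big)\le q-N(q)\le N(\ell)-v_2.$$
Since $v_3<v_2\le N(\ell)$, we conclude that
$$D=v_2+\pi(v_2)+\pi(v_3)\le N(\ell)+\pi(N(\ell))=\phi(N(\ell)).\qquad\square$$

*Proof of Proposition 3.2.* We reduce to a neighbourhood of the unstable equilibrium and then apply the standard invariant cone argument of stable manifold theory [8].

Take $\delta$ small. Then Lemma 2.3 applies, and we may restrict attention to regular runs. Suppose that such a run violates the conclusion. Since $\theta_k\ge\gamma_1$ for $k\ge1$, Lemma 2.1 shows that $\nu_k=1$ eventually. Hence $\limsup t_k-\liminf t_k<\delta$.

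If $\liminf t_k>0$, then (5) gives $p_k(\{-1\})\to1$, so $\limsup t_k\le-1+c+\delta<0$. This is a contradiction. Similarly, $\limsup t_k<0$ would give $p_k(\{1\})\to1$ and $\liminf t_k\ge1+c-\delta>0$. It follows that $|t_k|<\delta$ eventually.

By (5), each atom in $(-1,0]$ now decays geometrically relative to the atom at $-1$, and each atom in $[0,1)$ decays relative to the atom at $1$. Thus $p_k((-1,1))\to0$. Consequently $|\psi(v_k)|\le3\delta$ and $|v_k|\le C\delta$ for large $k$, where $C$ depends only on $c$.

Write $w=\sum_{i=1}^lw_iu_i$, where the $u_i$ are unit vectors in the distinct eigenspaces of $H$, with normalized eigenvalues $-1=\zeta_1<\dots<\zeta_l=1$. The vectors $u_i$ can be kept fixed along a run. Use the coordinates $z=(v,t)$ and $y=(w_i/w_1)_{1<i<l}$, together with the sign of $w_l/w_1$. For every $\eta>0$, the run eventually stays in the convex set
$$\Omega=\{|v|\le C\delta,\ |t|\le\delta,\ \|y\|\le\eta\}.$$
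On $\Omega$, a unit step reverses the sign and acts by
$$v'=v-2\operatorname{artanh}t,\qquad t'=\frac{R_{H+E}(w)-\bar\gamma}h,\qquad y_i'=\frac{t-\zeta_i}{t+1}\,y_i.$$

At $y=0$ we have $t'=\psi(v)+R_{E/h-cI}(w)$. By hypothesis, the last term and its derivative in $v$ are $O(\delta)$. For small $\eta$, it follows that on $\Omega$
$$\frac{\partial z'}{\partial z}=J+O(\delta),\qquad J=\begin{pmatrix}1&-2\\1-c^2&0\end{pmatrix},$$
where the implied constant depends only on $c$. The eigenvalues of $J$ are complex conjugates of modulus $\sqrt{2(1-c^2)}>1$. Choose a norm $|\cdot|$ in which $J$ multiplies all lengths by this number, and fix $1<\Lambda<\Lambda'<\sqrt{2(1-c^2)}$.

Now fix $\delta$, depending only on $c$, so small that $\frac{1+\delta}{1-\delta}<\Lambda$ and that the differences between two points of $\Omega$ with the same sign satisfy
$$|\Delta z'|\ge\Lambda'|\Delta z|-K\|\Delta y\|,\qquad\|\Delta y'\|\le\frac{1+\delta}{1-\delta}\|\Delta y\|+K\eta\,|\Delta z|.$$
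The constant $K$ depends on the problem but not on $\eta$. For small $\eta$, the cone condition
$$K\|\Delta y\|\le(\Lambda'-\Lambda)|\Delta z|$$
is therefore preserved by a step, and it implies $|\Delta z'|\ge\Lambda|\Delta z|$.

Hence, for given vectors $u_i$, given sign and given $y$, at most one $z$ has a unit-step orbit that stays in $\Omega$ forever. By Fubini's theorem, the states $(w,\theta)$ with this property form a null set. Every regular run that violates the conclusion enters this set, so Lemma 2.3 completes the proof. □
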